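# Multi-Agent Learning with Memoryless Policy Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy prediction stabilizes gradient ascent in games, but it appears to need either the opponent's payoffs or a record of past play. This paper shows that it needs neither. We construct a Lipschitz rule that reads only a player's current strategy and current action values, yet responds to the rate at which those values change. Such rules make any regular Nash equilibrium of any finite game exponentially stable, robustly to changes in the payoffs. Earlier results of this kind required auxiliary states. For two players, we determine exactly when the rules can also be payoff-improving. Finally, we prove that the fine oscillation in our rule is unavoidable, which excludes PGA-APP and all other semialgebraic or smooth memoryless rules.

## Introduction

When several agents climb their payoff gradients at once, their strategies can circle a mixed equilibrium forever (Singh, Kearns, and Mansour 2000). Zhang and Lesser (2010) removed this cycling in two-player, two-action games with IGA-PP, in which a player responds to a forecast of its opponent. Song, Wang, and Zhang (2019) extended the method to some larger games. The forecast requires the opponent's gradient, so Zhang and Lesser also proposed PGA-APP, which replaces it by a function of the player's own current strategy and action values. This replacement raises a question. *Can any function of these two quantities do the work of a real prediction?*

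Existing results suggest that it cannot. Hart and Mas-Colell (2003) gave open sets of games on which no smooth uncoupled dynamics makes the equilibrium exponentially stable. Successful methods therefore add something: knowledge of an equilibrium (Bowling and Veloso 2002), stored gradients (Banerjee and Peng 2003; Wei et al. 2021), or a filter that estimates derivatives (Shamma and Arslan 2005). The most general result is due to Toonsi and Shamma (2023; 2025), who stabilize any regular completely mixed equilibrium using auxiliary states. Without such states, several continuous dynamics converge in zero-sum games (Hofbauer and Sandholm 2009), and the discontinuous best-response dynamics does so exponentially (Hofbauer and Sorin 2006).

In this paper, we answer the question positively. Our rule, IGA with memoryless prediction (IGA-MP), is gradient ascent with a learning rate that varies on a fine scale. We use it to obtain the stabilization theorem of Toonsi and Shamma with no auxiliary states, and for arbitrary supports. As in their theorem, stability is local and the rules are tuned to a neighborhood of the given game.

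We then ask when the rules can also be payoff-improving. Hofbauer (2003) announced that, in generic two-player games, some improving dynamics stabilizes an equilibrium exactly when its index is +1. Necessity follows from Demichelis and Ritzberger (2003), and Du (2026) proved sufficiency for generic symmetric games. Those dynamics may be designed from the exact payoffs of both players. We give a criterion for exponential stability that covers every regular equilibrium of a two-player game, and show that memoryless rules attain it.

The next sections define memoryless learning, introduce IGA-MP, and prove the main theorem. We then treat improving rules, prove global convergence in many-player matching pennies, and show why PGA-APP cannot have the same guarantee.

## Notation

- $\Delta_i$ is the simplex of player $i$, $X=\prod_i\Delta_i$, and $\Pi$ is the Euclidean projection onto $X$.
- $t_+=\max(t,0)$.
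- On a time interval $I$ of length $|I|$, $[h]$ is the final value of $h$ minus its initial value.
- $K$ denotes a constant whose value may change from line to line.

## Memoryless Learning

We first recall regular equilibria and then say what it means to learn one.

### Normal-Form Games

In a finite game, let $Q_i(x)$ be the vector of expected payoffs of player $i$'s actions at $x\in X$. It does not depend on $x_i$.

Let $p$ be a Nash equilibrium with supports $S_i$. Let $T_i$ be the space of vectors supported on $S_i$ whose entries sum to zero, and choose a basis $(e_{ik})_k$ of $T_i$. The gradients are $v_{ik}(x)=e_{ik}\cdot Q_i(x)$. Let $J$ be the square matrix of their derivatives at $p$ along the vectors $e_{jl}$.

The equilibrium is *regular* if $J$ is invertible and every unused action is strictly worse than the used ones. In almost every game all equilibria are regular (Harsanyi 1973). Each nearby game then has a unique equilibrium $p'$ near $p$, with the same supports. The *index* of $p$ is the sign of $\det(-J)$, which is $+1$ if $p$ is pure.

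### Learning without Memory in Iterated Games

A *memoryless rule* is a locally Lipschitz function $f_i(x_i,q)$ with values in the tangent cone of $\Delta_i$ at $x_i$. A profile of rules gives the dynamics

$$\dot x_i=f_i(x_i,Q_i(x)). \tag{1}$$

A player has no clock, no random signal, and no view of the others' strategies or payoffs. A rule is *improving* if $f_i=0$ when $x_i$ is a best response to $q$, and $q\cdot f_i>0$ otherwise.

A profile *learns* $p$ if there are $K,\lambda,r>0$ such that, in every sufficiently nearby game,

$$|x(t)-p'|\le Ke^{-\lambda t}|x(0)-p'| \tag{2}$$

whenever $|x(0)-p'|\le r$. The same rules serve all these games, so the equilibrium cannot be written into them.

## Gradient Ascent With Memoryless Prediction

Consider a player with a scalar strategy $x$ and gradient $v$. Define the *ruler*

$$\mathcal R=\bigcup_{j\in\mathbb Z}2^j\mathbb Z\times[-2^j,2^j].$$

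It consists of vertical ticks, with shorter ticks spaced more closely. Let $D(z,v)$ be the distance from $(z,v)$ to $\mathcal R$. For $0<\epsilon\le1$ and $\gamma,L,M\ge1$, the IGA-MP rule is $\dot x=g(x,v)$, where

$$g(x,v)=\epsilon v+L\,\mathrm{sgn}(v)\,\big(|v|-M\,D(x-\gamma v,\,v)\big)_+ . \tag{3}$$

The last factor is Lipschitz and vanishes at $v=0$, so $g$ is Lipschitz. The rule is gradient ascent with a learning rate between $\epsilon$ and $\epsilon+L$. It satisfies

$$g(-x,-v)=-g(x,v),\qquad g(2x,2v)=2g(x,v). \tag{4}$$

The intuition is as follows. The player is slow except in thin strips around the ticks. When a positive gradient grows, the strips move forward at speed $\gamma\dot v$. One of them catches the player and pushes it along, so that $\dot x\approx\gamma\dot v$. Against an opponent using plain gradient ascent, $\gamma\dot v$ is exactly the prediction term of IGA-PP. Transport by a traveling wave is familiar in physics (Borromeo and Marchesoni 1998). Banerjee and Peng (2003) also learn faster when the gradient grows, but they use memory to detect the growth.

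Our basic case is a *negative cycle* of $m\ge2$ players. With $y=x-p$, indices modulo $m$, and $0<\kappa\le 1$, its gradients are

$$v_k=a_ky_{k-1},\qquad \kappa\le|a_k|\le1,\qquad \prod_k a_k<0. \tag{5}$$

Player 1 uses plain gradient ascent, $g_1(x,v)=v$. Each player $k\ge2$ uses (3) with $L=L_k$. Given a tolerance $\theta\in(0,1)$, we impose three conditions.

**Condition 1:** $\gamma\ge4/(\kappa\theta)$.

**Condition 2:** $L_1=1$ and $L_{k+1}\ge4\gamma L_k/(\kappa\theta)$ for $1\le k<m$.

**Condition 3:** $\epsilon\le\kappa\theta\delta/4$ and $M\ge14\gamma L_m/(\epsilon\delta)$, where $\delta=\theta/(4m\gamma^m)$.

## Analysis of IGA-MP

This section establishes the main theorem.

**Theorem 1.** *Every regular equilibrium of every finite game is learned by some profile of memoryless rules. For every sufficiently small constant step size $\eta$, the iteration $x_i\leftarrow x_i+\eta f_i(x_i,Q_i(x))$ also satisfies (2), each step counting as time $\eta$. If all principal minors of $-J$ are nonnegative, the rules can be chosen improving.*

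The last statement covers two-player zero-sum games and networks of pairwise zero-sum games, where $J$ is skew-symmetric.

Lemma 1 makes the prediction precise. Lemmas 2 and 3 stabilize negative cycles. Lemmas 4 and 5 reduce every invertible matrix to such cycles.

**Lemma 1.** *On a compact interval $I$, let $v$ be Lipschitz and monotone with $0\le v\le1$. Let $x$ be Lipschitz with $0\le\dot x\le g(x,v)$ and $[x]\le1$.*

*(a) If $\dot x=g(x,v)$ and $0\le\dot v\le S$, where $S>0$, then*
$$[x]\ge\gamma[v]-\gamma^2S/L-1.$$

*(b) If $M\ge2L/\epsilon$, then*
$$[x]\le\gamma[v]_++2\epsilon|I|+14\gamma L/(\epsilon M).$$

*Proof.* Put $z=x-\gamma v$.

(a) Discard the initial part of $I$ on which $v<\gamma S/L$. There $v$ gains at most $\gamma S/L$ and $x$ does not decrease. On the remainder, whenever $z$ is an integer we have $(z,v)\in\mathcal R$, so $g=(\epsilon+L)v>\gamma S$. By continuity, $z$ is strictly increasing near such a time. Thus $z$ cannot cross an integer downward, and it loses at most 1.

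(b) Suppose $g(x,v)>2\epsilon$. Then $v>\epsilon/L$ and $D(z,v)<1/M$. The nearest point of $\mathcal R$ therefore has height above $\epsilon/(2L)$. Let $h$ be the least power of two above $\epsilon/(2L)$. It follows that $z$ lies in the $1/M$-neighborhood $Z$ of $h\mathbb Z$.

The range of $z$ has length at most $1+\gamma$. It meets at most $(1+\gamma)/h+3\le7\gamma L/\epsilon$ of the intervals forming $Z$, whose total length is at most $14\gamma L/(\epsilon M)$. Outside $Z$ we have $\dot z\le2\epsilon+\gamma(-\dot v)_+$. By a change of variables,

$$[z]\le\frac{14\gamma L}{\epsilon M}+\int_I\mathbf 1_{z\notin Z}\,\dot z\,dt\le\frac{14\gamma L}{\epsilon M}+2\epsilon|I|+\gamma(-[v])_+ .$$

Adding $\gamma[v]$ gives the claim. □

By (4), the lemma applies to $(-x,-v)$ when $v\le0$.

We study the cycle (5) both on $\mathbb R^m$ and, for later use, projected onto $[0,1]^m$ with $p$ interior. In the projected dynamics, a player is *blocked* if it is at 0 or 1 with its gradient pointing out of $[0,1]$. A blocked player stands still, and the others follow their rules.

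Call player $k$ *outward* if $y_kv_k>0$ and *inward* if $y_kv_k<0$. A blocked player is outward. We use two observations.

- **Zeros.** Strictly between two zeros of $y_{k+1}$ there is a zero of $y_k$. Otherwise $y_{k+1}$ would be monotone, hence identically zero, while having nonzero velocity.
- **Phases.** A *phase* is an interval in whose interior no coordinate of $y$ vanishes. During a phase each $|y_k|$ is monotone. Some player is inward, because $\prod_k y_kv_k=\prod_k a_ky_k^2<0$.

**Lemma 2.** *Assume Conditions 1–3. Let $|y|_\infty\le1$ on a compact interval. Suppose that, in its interior, some coordinate of $y$ has no zero and player $k+1$ is never blocked. Then player $k$ travels a total distance of at most $m^2\theta$ while outward.*

*Proof.* If $y_j$ has no zero, then $y_{j+l}$ has at most $l$ zeros. So the interval splits into at most $m^2$ phases. In one phase each player moves by at most 1. It suffices to show that player $k$ moves by at most $\theta$ in a phase in which it is outward.

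*Case 1: $k<m$.* Here $|v_{k+1}|$ is nondecreasing, with derivative at most $2L_k$. Lemma 1(a) and Conditions 1 and 2 give

$$\kappa\,[\,|y_k|\,]\le[\,|v_{k+1}|\,]\le\frac2\gamma+\frac{2\gamma L_k}{L_{k+1}}\le\kappa\theta .$$

*Case 2: $k=m$.* Discard the initial part of the phase on which $|y_m|<\theta/2$. On the remainder $I$, player 1 has speed at least $\kappa\theta/2$, so $|I|\le2/(\kappa\theta)$.

Let $d_l$ be the distance player $l$ travels during $I$, and let $j<m$ be an inward player. Since $|v_{j+1}|$ is nonincreasing, Lemma 1(b) and Condition 3 give $d_{j+1}\le2\delta$. They also give $d_{l+1}\le\gamma d_l+2\delta$ for $j<l<m$. Hence $d_m\le2m\gamma^m\delta=\theta/2$. □

A *scalar rule* is a Lipschitz function $g(x,v)$ on $\mathbb R^2$ that has the sign of $v$. Call a square matrix $J$ *stabilizable* if there are scalar rules $g_k$ such that, with $G(x,v)=(g_k(x_k,v_k))_k$, all solutions of

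$$\dot x=G(x,J(x-p)) \tag{6}$$

satisfy $|x(t)-p|\le Ke^{-\lambda t}|x(0)-p|$. The rules and constants must be the same for all vectors $p$. A stabilizable matrix is invertible, and it stays stabilizable when its rows are multiplied by positive numbers.

**Lemma 3.** *Under Conditions 1–3 with $\theta\le1/(32m^4)$, the rules above stabilize the matrix of every negative cycle (5).*

*Proof.* Let $V=|y|_1$. By (4), multiplying both $x$ and $p$ by a power of two maps solutions to solutions. We may therefore assume $1/4<V(0)\le1/2$.

Let $\tau$ be the time at which the players together have traveled a distance $1/(8m)$. Until then $1/8\le V\le2V(0)\le1$, and the initially largest coordinate does not vanish. The total speed lies between $\epsilon\kappa/8$ and $2L_m$, so $\tau$ is bounded above and below by positive constants.

By Lemma 2, the total outward distance is at most $m^3\theta\le1/(32m)$. The remaining distance is inward, so

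$$V(\tau)\le V(0)+\frac{2}{32m}-\frac1{8m}\le\Big(1-\frac1{8m}\Big)V(0).$$

Rescaling and repeating gives exponential decay, uniformly in $p$. □

The next lemma separates time scales, as Fisher and Fuller (1958) did for linear diagonal feedback. Their theorem needs a nested sequence of nonzero principal minors of every size. A game never has one, because the diagonal of $J$ is zero. Cycles will take the place of their single entries.

**Lemma 4.** *Let $J=\begin{bmatrix}J_{11}&J_{12}\\J_{21}&J_{22}\end{bmatrix}$. If $J_{11}$ and its Schur complement $H=J_{22}-J_{21}J_{11}^{-1}J_{12}$ are stabilizable, then so is $J$.*

*Proof.* Let $G_1$ and $G_2$ stabilize $J_{11}$ and $H$. Choose $T$ so that both systems reduce the distance to their targets by a factor of 4 in time $T$. For $J$, use $(G_1,\mu G_2)$ with $\mu>0$ small. The constants below do not depend on $\mu$, $p$, or the trajectory.

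Write $x-p=(y_1,y_2)$ and $u=y_1+J_{11}^{-1}J_{12}y_2$. The two blocks of the gradient are $J_{11}u$ and $Hy_2+J_{21}u$. With $N(t)=\sup_{[0,t]}(|u|+|y_2|)$, we have

$$|\dot y_2(t)|\le K\mu N(t). \tag{7}$$

From any time $s$, compare $x_1$ with the solution obtained by freezing $y_2$ at $y_2(s)$. That solution follows (6) for $J_{11}$, with target $p_1-J_{11}^{-1}J_{12}y_2(s)$. By Gronwall's inequality and (7), for $s\le t\le s+T$,

$$|u(t)|\le K|u(s)|+K\mu N(t).$$

At $t=s+T$ the first coefficient can be taken to be $1/4$. Iterating gives

$$|u(t)|\le K4^{-t/T}|u(0)|+K\mu N(t). \tag{8}$$

Equations (7) and (8) imply $N(t)\le KN(0)+K\mu N(t)+K\mu\int_0^tN$. For small $\mu$, Gronwall's inequality yields $N(T/\mu)\le KN(0)$. Then (8) gives $\int_0^{T/\mu}|u|\le KN(0)$.

Now compare $x_2$ with the solution of $\dot{\bar x}_2=\mu G_2(\bar x_2,H(\bar x_2-p_2))$ from the same starting point. On $[0,T/\mu]$ they differ by at most $K\mu\int_0^{T/\mu}|u|\le K\mu N(0)$. Hence at time $T/\mu$,

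$$|u|+|y_2|\le\big(\tfrac14+K4^{-1/\mu}+K\mu\big)N(0)\le\tfrac12N(0)$$

if $\mu$ is small enough. Repeating over successive intervals proves the lemma. □

**Lemma 5.** *For every invertible $J$, there is a diagonal matrix $\Sigma$ with diagonal entries $\pm1$ such that $\Sigma J$ is stabilizable. If all principal minors of $-J$ are nonnegative, one can take $\Sigma=I$.*

*Proof.* We use induction on the size of $J$. Since $\det J\ne0$, the directed graph of its nonzero entries contains a cycle, possibly a loop. Take a shortest one, and let $J_{11}$ be the principal submatrix on its vertices. Its only nonzero entries are those of the cycle, since any other would give a shorter cycle. The product of these entries is $-\det(-J_{11})$.

Change the sign of one row, if needed, to make this product negative. Then $J_{11}$ is stabilizable: use $g=v$ for a loop, and otherwise rescale the rows and use Lemma 3. The sign change does not alter the Schur complement $H$, which is invertible. Changing the sign of one of the remaining rows of $J$ changes the sign of the corresponding row of $H$. The induction hypothesis for $H$ and Lemma 4 now give the first claim.

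Suppose the principal minors of $-J$ are nonnegative. Then $\det(-J_{11})>0$, so no sign change is needed. The principal minors of $-H$ are principal minors of $-J$ divided by $\det(-J_{11})$, so the induction continues. □

*Proof of Theorem 1.* Take signs $\sigma_{ik}$ and scalar rules $g_{ik}$ from Lemma 5. Fix $b_i\in S_i$, write $\mathbf 1_a$ for the pure strategy $a$, and use the coordinates

$$x_i=\mathbf 1_{b_i}+\sum_k\xi_{ik}e_{ik}+\sum_{a\notin S_i}w_{ia}(\mathbf 1_a-\mathbf 1_{b_i}). \tag{9}$$

Define a local rule by

$$\dot\xi_{ik}=g_{ik}(\xi_{ik},\,\sigma_{ik}\,e_{ik}\cdot q),\qquad\dot w_{ia}=-w_{ia}. \tag{10}$$

Let $U_i$ be the relatively open set of pairs $(x_i,q)$ at which every action in $S_i$ has positive probability and a higher value than every action outside $S_i$. Choose a Lipschitz cutoff $\chi\in[0,1]$, compactly supported in $U_i$ and equal to 1 near $(p_i,Q_i(p))$. Let $f_i$ be $\chi$ times (10) plus $1-\chi$ times the improving rule of Smith (1984),

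$$\dot x_a=\sum_bx_b(q_a-q_b)_+-x_a\sum_b(q_b-q_a)_+ .$$

Then $f_i$ is a memoryless rule. If $\Sigma=I$, rule (10) gives

$$q\cdot\dot x_i=\sum_k(e_{ik}\cdot q)\,g_{ik}(\xi_{ik},e_{ik}\cdot q)+\sum_{a\notin S_i}w_{ia}(q_{b_i}-q_a).$$

On $U_i$ this is positive unless $x_i$ is a best response, in which case (10) vanishes. So the rules can be chosen improving whenever $J$ itself is stabilizable.

Consider a nearby game with equilibrium $p'=(\xi',0)$, and use the norm $\|x-p'\|=|\xi-\xi'|+\Lambda|w|$. The reference field

$$F_0(\xi,w)=\big(G(\xi,\Sigma J(\xi-\xi')),\,-w\big)$$

reduces this norm by a factor of at least 4 at all times beyond some $T$. Neither $T$ nor the Lipschitz constant of $F_0$ depends on $\Lambda$ or $p'$.

Given $\omega\in(0,1)$, first take $\Lambda$ large, and then take the game and $x$ close enough to the original game and to $p$. Then $|v(x)-J(\xi-\xi')|\le\omega\|x-p'\|$, so the true field differs from $F_0$ by at most $K\omega\|x-p'\|$. The true field is bounded by $K\|x-p'\|$, so trajectories starting close enough remain in this region up to time $T+1$.

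On that interval, Gronwall's inequality keeps the true trajectory within $K\omega\|x(0)-p'\|$ of the reference trajectory. It keeps the Euler polygon with step $\eta\le1$ within $K(\omega+\eta)\|x(0)-p'\|$. For small $\omega$ and $\eta$, both have halved their distance to $p'$ at every time in $[T,T+1]$. Iteration gives (2). □

## Payoff-Improving Rules

The rules in Theorem 1 may move against the gradient. For two players we can say exactly when this is necessary. Let $R$ and $C$ be the row and column players' payoff forms restricted to $T_1\times T_2$, so that

$$J=\begin{bmatrix}0&R\\C^\top&0\end{bmatrix}.$$

At a regular equilibrium both are invertible $d\times d$ matrices, and the index is the sign of $(-1)^d\det R\det C$.

**Theorem 2.** *For a regular equilibrium $p$ of a two-player game, the following are equivalent.*

1. *Some profile of improving memoryless rules learns $p$.*
2. *The point $p$ is exponentially stable for some Lipschitz vector field $F$ that leaves $X$ invariant and satisfies $Q_i\cdot F_i\ge0$ for $i=1,2$. This field may depend on the whole game.*
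3. *Either $p$ is pure, or its index is $+1$ and $C$ is not a positive multiple of $R$.*

*Proof.* Statement 1 implies statement 2 by definition.

*Statement 3 implies statement 1.* By the proof of Theorem 1, it suffices to find bases in which $J$ is stabilizable. For $d=0$ there is nothing to prove, and for $d=1$ the matrix is a negative cycle up to row scaling. Let $d\ge2$ and proceed by induction.

Restrict the forms to hyperplanes $\alpha^\perp\subset T_1$ and $\beta^\perp\subset T_2$, obtaining $R'$, $C'$ and $J'$. By the cofactor formula,

$$\det R'=c\,(\beta^\top R^{-1}\alpha)\det R,\qquad\det C'=c\,(\beta^\top C^{-1}\alpha)\det C,$$

with the same $c\ne0$. Thus $\det(-J')>0$ exactly when

$$(\beta^\top R^{-1}\alpha)(\beta^\top C^{-1}\alpha)<0. \tag{11}$$

If (11) never held, $C^{-1}\alpha$ would be a positive multiple of $R^{-1}\alpha$ for every $\alpha\neq0$. Then $RC^{-1}$ would be a positive scalar matrix, which is excluded. So (11) holds for a nonempty open set of pairs of hyperplanes.

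For one such pair, $C'$ is not a positive multiple of $R'$. If $d=2$, this follows from $R'C'<0$. If $d\ge3$ and it failed for all these pairs, the polynomial identity

$$R(a,b)\,C(a',b')=R(a',b')\,C(a,b)$$

would hold on an open set of quadruples. Indeed, take independent $a,a'\in\alpha^\perp$ and independent $b,b'\in\beta^\perp$; all nearby quadruples lie in nearby hyperplanes. The identity would then hold everywhere, making $C$ a multiple of $R$. The multiple would be positive by restriction, a contradiction.

By induction, $J'$ is stabilizable in suitable bases. Extend these to bases of $T_1$ and $T_2$. The Schur complement $H$ of $J'$ is a $2\times2$ matrix with zero diagonal, and $\det(-H)=\det(-J)/\det(-J')>0$. It is therefore a negative cycle up to row scaling, and Lemmas 3 and 4 apply.

*Statement 2 implies index $+1$.* This is the index obstruction of Demichelis and Ritzberger (2003), and we include a proof. For every $t>0$, the flow $\phi_t$ has $p$ as its only fixed point in a fixed neighborhood. For large $t$ it maps a small ball of $X$ around $p$ into the ball of half the radius. Its fixed-point index at $p$ is therefore 1 for all $t>0$.

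For small $t$, we have $\phi_t(x)=x+tF(x)+O(t^2|F(x)|)\in X$. Hence $|\Pi(x+tF(x))-\phi_t(x)|<|\phi_t(x)-x|$ for $x\ne p$ near $p$, and $\Pi(x+tF)$ also has index 1.

At a fixed point of $\Pi(x+t((1-s)F+sQ))$, the vector $(1-s)F+sQ$ lies in the normal cone of $X$. Its inner product with $F$ is thus nonpositive. This forces $F=0$ if $s<1$, while for $s=1$ the point is a Nash equilibrium. So this homotopy has no fixed point near $p$ other than $p$, and $\Pi(x+tQ)$ has index 1. Near $p$, this last map takes values in the face spanned by the supports. On that face its derivative in orthonormal bases is $I+tJ$. Hence $\det(-J)>0$.

*Statement 2 excludes positive multiples.* Suppose $d\ge1$ and, after rescaling one player's payoffs, $C=R$. Use the coordinates (9), and let $y_i$ be the displacement of $\xi_i$ from equilibrium. Start with $w=0$ and $y=\rho\bar y$, where $\bar y_1^\top R\bar y_2=1$ and $\rho$ is small. Both $|x-p|$ and $|\dot x|$ are at most $K\rho e^{-\lambda t}$.

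There are constant matrices $E,E'$ and a vector $b$ with positive entries such that

$$0\le Q_1\cdot\dot x_1=(Ry_2+Ew_2)\cdot\dot y_1-\big(b+E'(x_2-p_2)\big)\cdot\dot w_1 .$$

Integrating over $[0,t]$ and using $w_1\ge0$ gives $|w_1(t)|\le K\rho^2$. The same bound holds for $w_2$.

Now integrate over $[0,\infty)$, treating the last term by parts. Since $w_1$ vanishes at both ends, we obtain $\int\dot y_1^\top Ry_2\ge-K\rho^3$. Likewise $\int y_1^\top R\dot y_2\ge-K\rho^3$. These two integrals sum to $-\rho^2$, which is impossible for small $\rho$. □

## Benchmark Games

Zhang and Lesser (2010) reported normal-form experiments on Shapley's game, matching pennies, and the three-player matching pennies of Jordan (1993). In Shapley's game, $R$ and $C$ are rotations by $120^\circ$ in opposite directions. By Theorem 2, improving memoryless rules learn its equilibrium.

After rescaling payoffs, the other two games are negative cycles, with $x_k$ the probability of player $k$'s first action. For these games convergence is global.

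**Theorem 3.** *Fix $m\ge2$ and $0<\kappa\le1/2$, and impose Conditions 1–3 with $\theta=\kappa/(32m^4)$. In every game (5) with $p\in[\kappa,1-\kappa]^m$, every trajectory of the projected dynamics converges exponentially to $p$.*

*Proof.* By Lemma 3, it suffices to show that eventually no player is blocked. Suppose otherwise. Then $y$ is never the zero vector, so the observation on zeros shows that each coordinate has finitely many zeros in bounded time.

*Case 1: some coordinate has finitely many zeros in total.* Then all do, and there is a final, infinite phase. An inward player $k$ travels a finite distance at speed at least $\epsilon\kappa|y_{k-1}|$. So $|y_{k-1}|$ cannot be nondecreasing, and player $k-1$ is inward too. Hence all players are inward and none is blocked, a contradiction.

*Case 2: every coordinate has infinitely many zeros.* We count zeros, in the spirit of Mallet-Paret and Smith (1990). Between each two consecutive zeros of $y_{k+1}$, mark one zero of $y_k$. If $y_k$ has $n_k$ zeros in $[0,T]$, at most $n_k-n_{k+1}+1$ of them are unmarked. Summing over $k$ shows that at most $m$ zeros are ever unmarked.

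Thus every sufficiently late zero $s$ of $y_k$ lies strictly between two consecutive zeros of $y_{k+1}$, and is the only zero of $y_k$ between them. Player $k+1$ must be inward, and hence unblocked, from $s$ until its own next zero.

Let player $k$ be blocked at a late time $t$, and let $s$ be the last zero of $y_k$ before $t$. On $[s,t]$ this player moves outward by at least $\kappa>m^2\theta$. By Lemma 2, player $k+1$ is blocked at some $t'\in(s,t)$. By the preceding paragraph, the last zero $s'$ of $y_{k+1}$ before $t'$ satisfies $s<s'<t'<t$. Repeating this step $m$ times produces a zero of $y_k$ in $(s,t)$, a contradiction. □

## Limits of Approximate Prediction

At a gradient of size $s$, rule (3) oscillates on the order of $1/s$ times across the strategy space. We now show that this is necessary. The *spread* of a vector is its largest entry minus its smallest.

**Theorem 4.** *Suppose every player has at least two actions and a profile of memoryless rules learns a completely mixed regular equilibrium. There is $c>0$ with the following property. For every small $s>0$, there are a player $i$, a vector $q$ of spread at most $s$, and a segment in $\Delta_i$ on which some coordinate of $f_i(\cdot,q)$ has total variation at least $c$ and cannot be split into fewer than $c/s$ monotone pieces. In particular, some player's rule is neither $C^1$ nor semialgebraic.*

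*Proof.* Use the coordinates $\xi$ of (9), and let $N=\dim X$. Give each action a small constant bonus, so that the action values become $q=Q(x)+b$. Let $p(b)$ be the resulting equilibrium.

Take $x$ near $p$ and numbers $u_i$ near the equilibrium payoffs. The bonuses $b_i=u_i\mathbf 1-Q_i(x)$ give $p(b)=x$, so $f_i(x_i,u_i\mathbf 1)=0$. Consequently, for $x$ in a small cube $W$ around $p$ and $q$ near $Q(p)$,

$$|f_i(x_i,q_i)|\le K\,\mathrm{spread}(q_i). \tag{12}$$

Fix a sufficiently small ball $B$ of bonuses and put

$$\Omega_\rho=\{(x,b):b\in B,\ |x-p(b)|\le\rho\}.$$

Its volume is a constant times $\rho^N$. By (2), the flow, with $b$ held constant, carries $\Omega_\rho$ into $\Omega_{\rho/2}$ in a fixed time without leaving $\Omega_{K\rho}$. Liouville's formula, which holds for Lipschitz fields, then gives

$$\int_{\Omega_{K\rho}}\ \sum_{i,k}\Big|\frac{\partial f_{ik}}{\partial\xi_{ik}}\Big|\ \ge\ c_1\rho^N$$

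with $c_1>0$. These derivatives are taken at fixed $q_i$, because $Q_i$ does not depend on $x_i$.

The map $(x,b)\mapsto(x,q)$ preserves volume. If $\rho$ is a small constant times $s$, it sends $\Omega_{K\rho}$ into $W\times E_s$, where $E_s$ consists of the $q$ near $Q(p)$ whose spreads are all at most $s$. The volume of $E_s$ is $O(s^N)$. So one of the derivatives above has average absolute value over $W\times E_s$ bounded below independently of $s$.

Fubini's theorem gives a segment on which the total variation is bounded below. By (12), each monotone piece contributes at most $Ks$, which gives the count.

For a $C^1$ rule, this variation tends to zero with $s$, since $f_i$ vanishes at spread zero. For a semialgebraic rule, the number of monotone pieces is bounded uniformly over segments and parameters (van den Dries 1998). □

The proof uses the rules only near $(p_i,Q_i(p))$. With exact action values and an infinitesimal step size, PGA-APP is Lipschitz and semialgebraic there. Its velocity for action $a$ is $\hat\delta_a-\gamma|\hat\delta_a|x_a$, minus the average of these numbers over actions, where $\hat\delta_a=(q_a-x\cdot q)/(1-x_a)$. So no prediction length gives PGA-APP the robust exponential convergence that IGA-PP has in matching pennies. The same holds for WPL (Abdallah and Lesser 2008). This does not exclude slower convergence, and it does not address the sampling noise present in experiments.

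## Conclusion

A function of a player's current strategy and action values can do the work of policy prediction. Such functions make every regular equilibrium exponentially stable, robustly to payoff changes. In two-player games, improving ones do so at every regular equilibrium that any Lipschitz improving dynamics can make exponentially stable. The price is oscillation on ever finer scales, and Theorem 4 shows that it must be paid.

These results concern what is possible, and IGA-MP is not a practical algorithm. Its constants are very large, it assumes exact action values, and its guarantees are local except in Theorem 3. We have not characterized the equilibria that improving rules can learn with three or more players.
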